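\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\E}{\mathbb{E}}

\title{Upper bounds for relaxed online packing problems:\\ a tight case of removable knapsack and\\ optimal randomized appointment scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We design algorithms for two online packing problems in which part of the packing decision may be revised or postponed. The first is removable multiple knapsack with unit profits and $k$ bins. We show that the deterministic lower bound $(9+\sqrt{33})/12\approx1.2287$ of Balogh, D\'osa, Epstein and Je\.z is tight, as $k\to\infty$, on inputs whose optimum packs at most $2k$ items. For unrestricted inputs we reduce the upper bound from $3/2$ to $9/7+O(1/k)$. The second problem is minimum peak appointment scheduling. We give a randomized algorithm with the best possible asymptotic competitive ratio $R^*$ against an oblivious adversary. We also prove that $R^*$ can be computed to any precision, although we do not obtain its numerical value. The same number is the optimal randomized asymptotic ratio of online demand strip packing. If all sizes are multiples of a known $1/T$, deterministic algorithms achieve $R^*+\eps$ with an additive term logarithmic in $T$.
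\end{abstract}
\noindent{\bf keywords: Bin packing, online algorithms, competitive ratio, approximation schemes}

\section{Introduction}

Balogh, D\'osa, Epstein and Je\.z \cite{BDEJ} proved lower bounds for two relaxations of online packing. In one of them packed items may be thrown away, and in the other the choice of a bin may be postponed. We ask how closely algorithms can approach the true limits in these models. In both problems, items with rational sizes in $(0,1]$ arrive one at a time. We write $\ALG$ and $\OPT$ for the online and the optimal offline values.

In \emph{removable multiple knapsack} there are $k$ bins of capacity $1$. An arriving item is packed or rejected. A packed item may be removed later, but it may not be moved. We call rejected and removed items \emph{discarded}. We study the unit case, where the profit is the number of items held at the end, and the competitive ratio is the supremum of $\OPT/\ALG$. The best upper bound that we know of is $3/2$, due to Cygan, Je\.z and Sgall \cite{CJS}. The lower bound of $7/6$ from \cite{ABEFLN} was raised for deterministic algorithms in \cite[Theorem 2.1]{BDEJ}, to a value that tends to $(9+\sqrt{33})/12$ as $k\to\infty$. That construction issues at most $2k$ items, all of size close to $1/2$. It uses adaptive item sizing \cite{BBDEL}, a binary search in which the algorithm's response determines whether an item ends up on the smaller or the larger side of a threshold.

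In \emph{minimum peak appointment scheduling} (MPAS) \cite{EHL}, an arriving item of size $s$ irrevocably receives a position $a\in[0,1-s]$ and occupies $[a,a+s)$. The \emph{load} of a point is the number of intervals containing it, and the cost is the \emph{peak}, that is, the maximum load. In \emph{demand strip packing} (DSP), each item also has a rational height in $(0,1]$, and the load is a sum of heights. The asymptotic ratio of an algorithm is the infimum of the numbers $R$ for which $\E[\ALG]\le R\cdot\OPT+O(1)$ on all inputs. Randomized algorithms face an oblivious adversary. Let $R^*$ be the infimum of the asymptotic ratios of randomized algorithms for MPAS.

Escribe, Hu and Levi \cite{EHL} showed that $R^*\le3/2$, and Smedira and Shmoys \cite{SS} showed that $R^*\le16/11$. The lower bound $1.2691$ of \cite{BDEJ} was recently raised to $1.315072$ by Hesse, Jansen, van Stee and Wambsganz \cite{HJSW}, who also gave a randomized upper bound of $1.469308$ for DSP. For deterministic algorithms, \cite{HJSW} gives a lower bound of $4/3$ and an upper bound of $3/2$ for both problems. The latter strengthens the bound $3/2+\eps$ of Bruchhold et al.\ \cite{BEMRV}.

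\subsection{Our results}
We prove the following.
\begin{itemize}
\item For the unit case of removable knapsack, on inputs with $\OPT\le2k$, the optimal deterministic ratio tends to exactly $(9+\sqrt{33})/12$ as $k\to\infty$. The sizes are arbitrary, and every input with sizes above $1/3$ is included (Theorem~\ref{tight}).
\item On unrestricted inputs of the unit case, a second deterministic algorithm has ratio $9/7+O(1/k)$ (Theorem~\ref{general}).
\item For MPAS, the number $R^*$ is computable to any precision and is attained by a single randomized algorithm. For every fixed $\eps>0$, the ratio $R^*+\eps$ is achieved in polynomial time. The same holds for DSP with the same number $R^*$, which lowers the randomized upper bound for DSP to $16/11$ (Theorems~\ref{scheme} and~\ref{attain}).
\item If all sizes are multiples of a known $1/T$, a deterministic algorithm for MPAS and DSP has peak at most $(R^*+\eps)\OPT+O(\eps^{-1}\log(T/\eps))$ (Theorem~\ref{det}). Hence adaptive item sizing can give a lower bound above $R^*$ only by using $\Omega(\OPT)$ bits of precision.
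\end{itemize}
Some questions remain open. The unrestricted unit case is left between $1.2287$ and $9/7\approx1.2857$. Our procedure for computing $R^*$ is far too slow to run, so it gives no new digits. We do not determine the deterministic ratio of MPAS for sizes of unbounded precision.

\subsection{Waiting items and resampled histories}
Our knapsack algorithms keep a pool of items that wait alone for a large partner, and they always give up the largest waiting item first. If the waiting fails, then many items are also hard to combine in an optimal solution. Reserving bins in this way, and packing by size classes, go back to the Harmonic algorithms of Lee and Lee \cite{LL}. Heydrich and van Stee \cite{HvS} exploited the exact sizes of waiting items in bin packing.

Algorithms whose ratio is within $\eps$ of an unknown optimum were introduced for scheduling by G\"unther et al.\ \cite{GMMW}. Chen, Ye and Zhang \cite{CYZ} gave such a scheme for bin packing with integral sizes. The usual first step is to round the sizes, but this is unavailable here, since an arbitrarily small change of sizes can change $\OPT$ by a constant factor. We keep the sizes exact and shorten the input instead. For each arriving item we draw a fresh short sample of the past, and we ask an optimal strategy of a finite game where it would put the item after that sample.

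\section{Online removable knapsack}

An item is \emph{large} if its size exceeds $1/2$, \emph{medium} if its size is in $(1/3,1/2]$, and \emph{small} otherwise. A nonempty bin will be of one of five kinds:
\begin{itemize}
\item \emph{lone}, with one large item;
\item \emph{single}, with one medium item;
\item \emph{matched}, with one medium and one large item;
\item a \emph{pair}, which is a former single bin to which a non-large item was added;
\item \emph{small}, with small items only.
\end{itemize}
Let $S,X,P,Y$ be the current numbers of single, matched, pair and small bins. Empty and lone bins are \emph{available}. To \emph{take} an available bin means to use an empty bin if there is one, and otherwise to clear the lone bin with the largest item. Both of our algorithms use the following rules.
\begin{itemize}
\item A large item is added to a single bin in which it fits. If there is none, it goes into an empty bin. If there is no empty bin either, it replaces the largest lone item if that item is larger, and otherwise it is rejected.
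\item To \emph{store} a medium item, add it to a lone bin in which it fits. If there is none, take an available bin, which becomes single.
\item To \emph{fill} with a non-large item, add it to the single bin with the largest item.
\end{itemize}
Neither algorithm discards an item while some bin is empty. So $\ALG<\OPT$ implies $\ALG\ge k$, and an additive constant changes the ratio by only $O(1/k)$. We write $\Lambda=\OPT-\ALG$. All constants hidden in this section are absolute.

\begin{lemma}\label{pool}
Consider a run that follows these rules, clears no matched bin, and ends with $S\ge1$. Let $y$ be the size of the smallest item in a single bin at the end.
\begin{enumerate}
\item[(a)] At most $X$ large items of the input have size at most $1-y$.
\item[(b)] Let $C$ be a nondecreasing counter and let $u$ be a number. Suppose that a single bin is filled or cleared only when its item is the largest among the single bins, and only when $S+X+C\ge u$ or no single bin is created afterwards. If $X+C<u-1$ at the end, then every single bin that was filled or cleared held an item of size at least $y$.
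\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $e$ be an item of size $y$ that is in a single bin at the end. Suppose that a large item $\ell$ fits with $e$ and is not matched at the end. It did not arrive after $e$, since it would then have been matched. It was not lone when $e$ arrived, since $e$ would then have been matched. So $\ell$ was discarded before $e$ arrived. From that moment on, no bin was empty and no lone item was larger than $\ell$. Thus $e$ fitted into every available bin and could not become single, a contradiction.

(b) Let $Z$ be $X+C$ plus the number of single bins with an item smaller than $y$. It decreases only when such a bin is filled or cleared. At such a moment all items in single bins are smaller than $y$, so the bin of $e$ is created later. Hence $Z=S+X+C\ge u$ before the step, and $Z\ge u-1$ after it. If this ever happens, then $X+C=Z\ge u-1$ at the end.
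\end{proof}

\subsection{A tight bound when the optimum has at most $2k$ items}

Let $\delta=(\sqrt{33}-5)/4$ and $\rho=1-\delta$. Then $2\delta^2+5\delta=1$ and $1/\rho=(9+\sqrt{33})/12$.

\begin{theorem}\label{tight}
There is a deterministic algorithm for the unit case with
$$\ALG\ge\rho\cdot\min\{\OPT,2k\}-O(1)$$
on all inputs. Together with \cite[Theorem 2.1]{BDEJ}, this shows that the optimal deterministic ratio on inputs with $\OPT\le2k$ tends to $(9+\sqrt{33})/12$ as $k\to\infty$.
\end{theorem}
\begin{proof}
We may assume $k\ge3$. Put $u=(1-4\delta)k$ and $b=(1-2\delta)k$. Let $G$ be the number of packed items minus the number of nonempty bins. While $G<b$, large items follow the common rule, and a non-large item is treated as follows.
\begin{enumerate}
\item If $S\ge1$, and $S+X+Y\ge u$ or $G+S\ge b$, fill with the item.
\item Otherwise, if the item is medium, store it. If it is small, add it to the small bin with fewer than three items, taking an available bin if there is no such bin.
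\end{enumerate}
Once $G\ge b$, each further item goes into an empty bin if there is one, and is rejected otherwise.

All small bins but one contain three items, so $G\ge X+P+2Y-2$. The sum $G+S$ never decreases. It increases only in step 2, which is executed only when $G+S<b$. Therefore $G+S<b+1$, and no single bin is created once $G+S\ge b$. At the start of step 2, at most $G+S+1<k$ bins are unavailable, so the step can be executed. The sum $S+X+Y$ also increases only in step 2, where $S=0$ or $S+X+Y<u$. Since $S$ increases only together with this sum,
\begin{equation}\label{inv}
S\le1\qquad\text{or}\qquad S+X+Y<u+1 .
\end{equation}

If a bin is empty at the end, nothing was discarded. Otherwise $\ALG=k+G$, and we are done if $G\ge b$, since $k+b=2\rho k$. So assume that $G<b$ at the end. It suffices to prove
\begin{equation}\label{goal}
\rho\Lambda\le\delta(k+G)+O(1).
\end{equation}
No non-large item was discarded, and there are $N=G+S+P+Y$ such items. Any solution has at most $k$ large items, so $\Lambda\le S+P+Y$.

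\emph{Case 1: $X+Y\ge u-1$.} By \eqref{inv} we have $S\le1$. Also $P+Y\le G+2-(X+Y)$, so $\Lambda\le G-u+4$. Now \eqref{goal} follows from
$$\rho(G-u)-\delta(k+G)\le(1-2\delta)b-\rho u-\delta k=0 .$$

\emph{Case 2: $X+Y<u-1$.} We claim that $\Lambda\le(G+S)/2+1$.

If $S=0$, then $G+S<b$ throughout the run. So every filling step had $S+X+Y\ge u$. Only filling decreases this sum, and it does so by one. Hence no filling took place, and $\Lambda\le Y\le G/2+1$.

If $S\ge1$, apply Lemma~\ref{pool} with $C=Y$. The items of the single bins and the first items of the pairs are $P+S$ medium items of size at least $y$. In an optimal solution, at most $X$ of them share a bin with a large item. The others are unpacked, or lie at most two per bin in bins with no large item. Therefore $\OPT\le N+k-(P+S-X)/2$, and
$$\Lambda\le S+P+Y-\frac{P+S-X}2=\frac{S+X+P+2Y}2\le\frac{G+S}2+1 .$$

This proves the claim. Using $S\le u+1$ and $G+S<b+1$, we get
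$$\delta(k+G)-\rho\,\frac{G+S}2=\delta(k-S)-\frac{1-3\delta}2(G+S)\ge\frac{2\delta^2+5\delta-1}2\,k-O(1).$$
The coefficient of $k$ is zero, which gives \eqref{goal}.
\end{proof}

\subsection{Unrestricted inputs}

\begin{theorem}\label{general}
There is a deterministic algorithm for the unit case with $\ALG\ge\frac79\OPT-O(1)$ on all inputs. Its competitive ratio is at most $9/7+O(1/k)$.
\end{theorem}
\begin{proof}
For $j\le8$, class $j$ consists of the sizes in $(\frac1{j+1},\frac1j]$. Class $9$ consists of the sizes up to $\frac19$. An item $z$ of class $j$ has weight $c(z)=1/j$. Put $u=k/9$.

Large items follow the common rule. A medium item is used for filling if $S\ge1$ and, in addition, $S+X\ge u$ or no bin is available. Otherwise it is stored if a bin is available, and rejected if not.

Each class $j\ge3$ has its own small bins, of which at most one is open. For $j\le8$ a bin is closed when it has $j$ items, and class $9$ is packed by Next Fit. A class that needs a new bin takes an available bin. Failing that, it clears the first bin that exists in the following order: the single bin with the largest item; a matched bin or a pair; a small bin of the lowest class present, provided that this class is below $j$. If there is no such bin and $j\le8$, the item is rejected.

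If there is no such bin and $j=9$, all bins are of class $9$ and have free space below $\frac19$. The algorithm then enters its final mode, with a threshold $t=\frac19$. It rejects items larger than $t$ and puts any other item wherever it fits. If the item fits nowhere, the largest item among the new one and the packed ones is discarded, and $t$ becomes its size. If a packed item was discarded, the new item takes its place.

We may assume that the optimal solution consists of the smallest items of the input. There are four cases.

\emph{Case 1: the final mode is reached.} At all times in this mode, packed items have size at most $t$, discarded items have size at least $t$, and every bin has free space below $t$. Comparing total sizes gives $\Lambda<k$, while $\ALG\ge9k$.

\emph{Case 2: the final mode is not reached, but a small item is discarded.} Let $j\le8$ be the highest class of a discarded item. At the end all bins have class at least $j$. Let $x$ of them have class above $j$, and let $v$ be the total size in these $x$ bins. They hold all input items of class above $j$. Omitting additive constants, and assuming $\Lambda>0$, we have
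$$\ALG\ge jk+x,\qquad \Lambda\le(j+1)(k-v)-j(k-x),\qquad v\ge\frac{j}{j+1}\,x .$$
Hence $\Lambda\le k$, which is at most $\frac27\ALG$ if $j\ge4$. If $j=3$, then $v\ge\frac45x$, so $\Lambda\le k-\frac x5$. Also $\Lambda\le3x$, since any solution has at most $3k$ items of size above $\frac14$. Therefore
$$\Lambda\le\tfrac67\left(k-\tfrac x5\right)+\tfrac37x\le\tfrac27(3k+x)\le\tfrac27\ALG .$$

In the remaining two cases no small item is discarded, and $Y\le\sum_{z\text{ small}}c(z)+7$.

\emph{Case 3: no bin is available or single at the end.} Every bin that is not small has two items, so
$$\ALG\ge2k+\sum_{z\text{ small}}(1-2c(z))-14 .$$
Give a small item the value $2c(z)-\frac29$ and any other item the value $\frac79$. It suffices to show that every feasible bin has value at most $2$. The ratio of value to size is at most $\frac{16}9$ for small items, and at most $\frac{16}{15}$ for classes $5$ and above. A bin with no medium or large item thus has value at most $\frac{16}9$. A bin with one such item has value at most $\frac79+\frac23\cdot\frac{16}9<2$.

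In a bin with two such items, the small items have total size below $\frac13$, and we must bound their value by $\frac49$. An item of class $3$ has value $\frac49$ and leaves room only for class $9$, which has value $0$. If there is an item of class $4$, the value is at most $\frac5{18}+\frac2{15}\cdot\frac{16}{15}<\frac49$. Otherwise it is at most $\frac13\cdot\frac{16}{15}<\frac49$.

\emph{Case 4: some bin is available or single at the end.} We may assume that no bin is empty. Once available and single bins are all gone, they never reappear. So no matched bin or pair was cleared, and no medium item was rejected. Single bins are cleared only when no bin is available, and none is created after that. Let $S'$ be $S$ plus the number of cleared single bins. As in \eqref{inv}, we have $S'\le1$ or $S'+X<u+1$. The number of medium items is $n=2P+X+S'$, and therefore
\begin{equation}\label{alg}
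\ALG\ge k+\sum_{z\text{ not large}}(1-c(z))+\frac{X-S'}2-7 .
\end{equation}

For a feasible bin $B$ let $d(B)=\sum_{z\in B}(c(z)-\frac29)-1$. The summands for classes $1,2,3,4$ are $\frac79,\frac5{18},\frac19,\frac1{36}$, and all others are negative. We bound $d(B)$ as follows.
\begin{itemize}
\item If $B$ has a large and a medium item, the rest has size below $\frac16$, so $d(B)\le\frac1{18}$.
\item If $B$ has a large item and no medium item, then $d(B)\le\frac79+\frac19+\frac1{36}-1<-\frac1{18}$.
\item If $B$ has no large item and $\mu\le2$ medium items, then
$$d(B)\le\tfrac5{18}\mu+\tfrac49\left(1-\tfrac\mu3\right)-1\le-\tfrac1{18}-\tfrac\mu9 .$$
\end{itemize}
Let $a$ be the number of optimal bins of the first kind. Sum these bounds over the $k$ optimal bins, and note that each medium item outside the optimal solution contributes $\frac12\ge\frac19$ to \eqref{alg}. This gives
\begin{equation}\label{diff}
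\ALG-\frac79\OPT\ge\frac{X-S'}2+\frac k{18}+\frac{n-2a}9-7 .
\end{equation}

If $X\ge u-1$, then $S'\le1$. Since $a\le\min\{n,k\}$, the right side is at least $\frac u2-\frac k{18}-8=-8$.

If $X<u-1$, we claim that $a\le P+2X$. Suppose first that $S\ge1$, and apply Lemma~\ref{pool} with $C=0$. At most $P+X$ medium items are smaller than $y$, and at most $X$ large items fit with the other medium items, so the claim holds. If $S=0$, a bin was available at all times, so every filling step had $S+X\ge u$. Then $P=S'=0$ and $a\le n=X$.

Thus $n-2a\ge S'-3X$. The right side of \eqref{diff} is at least $\frac k{18}-\frac7{18}S'-7$, which is at least $-8$ because $S'\le\frac k9+1$.
\end{proof}

\section{The online minimum peak appointment scheduling problem}

Let $R_T$ be the optimal randomized asymptotic ratio for MPAS when all sizes are multiples of a known $1/T$, and put $R_\infty=\sup_TR_T$. Let $R_{\rm DSP}$ be the optimal randomized asymptotic ratio for DSP. Restricting inputs can only help, and Next Fit gives $R^*\le2$, so
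\begin{equation}\label{chain}
R_\infty\le R^*\le R_{\rm DSP},\qquad R_\infty\le2 .
\end{equation}
The \emph{area} of an input is the sum of size times height over its items, and it is at most $\OPT$. A \emph{fractional schedule} gives each item a probability distribution over its positions. Its peak is the supremum over all points of the expected load, and this is also at least the area.

Fix $\eps\le\frac1{10}$ with $1/\eps$ an integer, and put
$$\theta=\eps^9,\qquad m=\eps^{-12},\qquad M=\eps^{-13},\qquad w_i=(1+\theta)^i .$$

\subsection{A finite game}

The game has $m$ rounds. In round $i$ the adversary names a real size $s_i\in(0,1]$. The player answers with $M$ positions in $[0,1-s_i]$, each carrying an interval of length $s_i$ and height $w_i/M$. For $\sigma=(s_1,\dots,s_r)$, let $\OPT(\sigma)$ be the optimal peak for $r$ items of sizes $s_i$ and heights $w_i$. The player \emph{achieves} $R$ if after every round the peak of the answers is at most $R\cdot\OPT(\sigma)$, where $\sigma$ is the sequence named so far. Let $V$ be the least ratio that the player can guarantee.

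\begin{lemma}\label{qe}
The number $V$ is rational. It can be computed from $\eps$, together with a strategy that achieves it. For fixed $\eps$, the strategy uses a constant number of arithmetic operations and comparisons, and it gives rational answers to rational sizes.
\end{lemma}
\begin{proof}
All loads belong to an explicit finite set of rationals, so there are finitely many candidates for $V$. The load of a point is determined by finitely many linear inequalities in the point, the sizes and the positions. The requirement after round $r$ says that for every point $x$ and every offline schedule, some point has offline load at least $1/R$ times the player's load at $x$. So ``the player can achieve $R$'' is a first-order sentence over the reals with addition and order. This theory has effective quantifier elimination \cite{FR}, which lets us test each candidate.

Eliminating the quantifiers of the later rounds describes the winning answers in each round by a fixed Boolean combination of rational linear inequalities. Fourier--Motzkin elimination finds such an answer, and the answer is rational if the history is rational.
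\end{proof}

\begin{lemma}\label{lower}
$V\le R_\infty+2\eps$.
\end{lemma}
\begin{proof}
For every real sequence $\sigma=(s_1,\dots,s_r)$ with $r\le m$, we construct a probability measure $\mu_\sigma$ on $[0,1-s_r]$ such that
\begin{equation}\label{frac}
\sum_{i=1}^rw_i\,\mu_{(s_1,\dots,s_i)}\big((x-s_i,x)\big)\le R_\infty\cdot\OPT(\sigma)\qquad\text{for all real }x .
\end{equation}
Each measure ranges over a weakly compact space. Each constraint is closed, since the measure of an open set is lower semicontinuous. By Tychonoff's theorem, it suffices to satisfy \eqref{frac} for a finite family $\mathcal F$ of sequences that is closed under taking prefixes.

Fix an optimal schedule for each member of $\mathcal F$. Consider the conditions that all sizes are positive, that all intervals lie in $[0,1]$, and that disjoint intervals remain disjoint in the same order. They form a finite rational system of linear inequalities in the positions and the sizes, with one variable for each distinct size. Rational solutions are dense among its solutions. In any solution no peak increases, because pairwise intersecting intervals have a common point. So for every integer $n$ we can move all sizes by at most $1/n$ to multiples of some $1/T$, without increasing $\OPT(\sigma)$ for any $\sigma\in\mathcal F$.

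Take an algorithm for this $T$ with $\E[\ALG]\le(R_\infty+\frac1n)\OPT+K$. Choose an integer $L\ge nK$ such that all $Lw_i$ are positive integers. For $\sigma\in\mathcal F$, present $r$ batches, where batch $i$ consists of $Lw_i$ items of the perturbed size $s_i$. The optimum of this input is at most $L\cdot\OPT(\sigma)$. Let $\mu^n_\sigma$ be the distribution of the position of a uniformly random item of the last batch. Since the algorithm is online, the earlier batches have the distributions assigned to the prefixes of $\sigma$. The expected load of a point is at most the expected peak. Hence these measures satisfy \eqref{frac} for the perturbed sizes, with right side $(R_\infty+\frac1n)\OPT(\sigma)+\frac1n$.

Pass to a subsequence along which all $\mu_\sigma^n$ converge weakly. Lower semicontinuity gives \eqref{frac} for the limits, with the intervals $(x-s_i+\xi,x)$ for any $\xi>0$. Letting $\xi\to0$ gives \eqref{frac} itself.

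An item of size $s$ covers $x$ when its position lies in $(x-s,x]$. Applying \eqref{frac} at points that decrease to $x$ shows that the bound also holds for these half-open intervals. The player now answers $\sigma$ with the quantiles of $\mu_\sigma$ at levels $\frac1M,\frac2M,\dots,1$. This changes the measure of any interval by at most $2/M$. So the load increases by at most $2mw_r/M\le2\eps\cdot\OPT(\sigma)$.
\end{proof}

\subsection{From the game to a randomized algorithm}

We need two auxiliary statements. The first compares the expected peak with the peak of the expected load.

\begin{lemma}\label{sample}
Consider finitely many independent random half-open intervals in $[0,1)$, with fixed heights that are at most $v$ and sum to $W$. If the expected load is at most $F$ at every point, then the expected peak is at most $F+3v^{1/3}W^{2/3}$.
\end{lemma}
\begin{proof}
We may assume $v\le W$. Let $\eta=(v/W)^{1/3}$. Using quantiles, split $[0,1)$ into $q\le2/\eta$ half-open cells, so that the expected total height of the intervals starting in the interior of any one cell is at most $\eta W$. An interval that meets a cell either contains the left endpoint of the cell or starts in its interior. So the total height meeting a cell has mean at most $F+\eta W$, and its variance is at most $vW$. The expected maximum over the cells is at most $F+\eta W+\sqrt{qvW}$, which gives the bound.
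\end{proof}

The second removes very small sizes, using shelves \cite{BS}. Call an item \emph{narrow} if its size is below $\eps^2$. Round the heights of narrow items up to integer powers of $1+\eps$. For each rounded height, pack the narrow items by Next Fit into \emph{containers} of size $\eps$ and of that height. Each newly opened container is scheduled as one item, and its contents are placed consecutively inside its interval.

This transforms the input $I$, online and deterministically, into an input $I'$ with all sizes at least $\eps^2$ and all heights at most $1$. A schedule for $I'$ gives a schedule for $I$ with no larger peak.

\begin{lemma}\label{cont}
The input $I'$ has a fractional schedule of peak at most $\Phi=(1+4\eps)\OPT(I)+4$.
\end{lemma}
\begin{proof}
Closed containers are filled to more than a $1-\eps$ fraction of their size. The open containers have total area at most $\eps(1+1/\eps)\le2$. So the area $A'$ of $I'$ is at most $\frac{1+\eps}{1-\eps}\OPT(I)+2$.

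Choose an integer $L$ such that $Lh$ is an integer for every height $h$ in $I$ or $I'$. Replace each item of height $h$ by $Lh$ copies of height $1$. By coloring the interval graph of an optimal schedule, we pack the copies of the non-narrow items of $I$ into $L\cdot\OPT(I)$ bins. Add the copies of the containers by First Fit. If a new bin is opened, all bins but one have total size above $1-\eps$. So at most
$$\max\{L\cdot\OPT(I),\ LA'/(1-\eps)+1\}\le L\Phi$$
bins are used. Lay out each bin from left to right, and give each item the position of a uniformly random copy of it.
\end{proof}

We now describe how $I'$ is scheduled. Let $H_j$ be the total height of its first $j$ items. Item $j$ \emph{owns} the points of $[H_{j-1},H_j)$, and $s(t)$ denotes the size of the owner of $t$. Divide the positive axis into \emph{strata}
$$J_i=\big[(1+\theta)^{i-1},(1+\theta)^i\big),\qquad i\in\mathbb Z .$$
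The lengths of any $m$ consecutive strata are proportional to $w_1,\dots,w_m$.

For $t\in J_i$, define a random position $p(t)$ as follows.
\begin{enumerate}
\item Choose a uniform residue modulo $m$. Let $i_0\le i$ be the largest index with that residue.
\item Choose independent uniform points $t_l\in J_l$ for $i_0\le l<i$.
\item Name the sizes $s(t_{i_0}),\dots,s(t_{i-1}),s(t)$ to the strategy of Lemma~\ref{qe}. Let $p(t)$ be a uniformly random one of its last $M$ answers.
\end{enumerate}
If $H_{j-1}<1$, item $j$ receives position $0$. Otherwise it receives $p(t)$ for a uniform point $t$ that it owns. All random choices are made afresh for each item. The rule is online, because all points $t_l$ precede $t$.

\begin{lemma}\label{mean}
Under this rule, the expected load of every point is at most $(V+11\eps)\Phi+2$.
\end{lemma}
\begin{proof}
Let $H$ be the total height of $I'$. All sizes are at least $\eps^2$, so $H\le\Phi/\eps^2$. The items with $H_{j-1}<1$ contribute at most $2$. The others contribute to the expected load at $x$ at most
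\begin{equation}\label{int}
\int_0^H\Pr\big[\,p(t)\le x<p(t)+s(t)\,\big]\,dt .
\end{equation}
By linearity, we may evaluate this integral using one common residue and one common family of points $t_l$ for all $t$.

Let $H\in J_n$. The stratum $J_n$ contributes at most $\theta H$. Let $n-r$ be the largest index below $n$ with the chosen residue, so that $r$ is uniform in $\{1,\dots,m\}$. The strata before $J_{n-r}$ have total length at most $(1+\theta)^{-r}H$. The expectation of this bound is at most $H/(\theta m)$.

Now fix $r$ and consider $J_{n-r},\dots,J_{n-1}$. The point $t_i$ is uniform in $J_i$ and independent of the earlier points. So the integral over $J_i$ equals $|J_i|$ times the expected fraction of the answers to $s(t_i)$ that cover $x$, in the single play $s(t_{n-r}),\dots,s(t_{n-1})$. Let $Q$ be the random input consisting of these $r$ sizes, with heights $|J_i|$. By the guarantee of the strategy, the $r$ strata together contribute at most $V\cdot\E[\OPT(Q)]$.

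To bound $\OPT(Q)$, give the item of $t_i$ a position drawn independently from the distribution that its owner has in Lemma~\ref{cont}. The resulting $r$ intervals are independent, and their expected load is at most $\Phi$ everywhere. Their heights are at most $\theta H$ and sum to at most $H$. Lemma~\ref{sample} gives
$$\E[\OPT(Q)]\le\Phi+3\theta^{1/3}H .$$
Finally, $V\le3$ by Lemma~\ref{lower} and \eqref{chain}. So \eqref{int} is at most
$$V(\Phi+3\eps^3H)+\eps^9H+\eps^3H\le(V+11\eps)\Phi .\qedhere$$
\end{proof}

\begin{theorem}\label{scheme}
We have $R_\infty=R^*=R_{\rm DSP}$, and the computable number $V$ satisfies $R^*-29\eps\le V\le R^*+2\eps$. The algorithm above satisfies
$$\E[\ALG]\le(R^*+31\eps)\OPT+O(\eps^{-6})$$
on every input of DSP, and hence of MPAS. For fixed $\eps$ it runs in polynomial time, given random choices with rational probabilities.
\end{theorem}
\begin{proof}
The items of $I'$ receive independent positions and have heights at most $1$. By Lemmas~\ref{sample} and~\ref{mean},
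$$\E[\ALG]\le(V+11\eps)\Phi+2+3H^{2/3}.$$
We have $3H^{2/3}\le\eps^3H+4\eps^{-6}\le\eps\Phi+4\eps^{-6}$, and $(V+12\eps)(1+4\eps)\le V+29\eps$. Therefore $\E[\ALG]\le(V+29\eps)\OPT+O(\eps^{-6})$. Together with \eqref{chain} and Lemma~\ref{lower}, this gives
$$R_\infty\le R^*\le R_{\rm DSP}\le V+29\eps\le R_\infty+31\eps .$$
Since $\eps$ can be arbitrarily small, the three ratios are equal, and the stated bounds follow.

To place an item, the algorithm needs only the stratum of $t$ and the owners of the points $t_l$. These have explicit rational distributions. The rest of the work is a constant number of calls to the strategy of Lemma~\ref{qe}.
\end{proof}

The proof of Lemma~\ref{lower} uses competitiveness only on inputs with at most $m$ batches of identical items. So the type of construction used for randomized lower bounds in \cite{BDEJ,HJSW} can come within $O(\eps)$ of $R^*$, using $\eps^{-12}$ batches.

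\begin{theorem}\label{attain}
There is a single randomized algorithm for DSP, and hence for MPAS, with $\E[\ALG]\le R^*\cdot\OPT+o(\OPT)$.
\end{theorem}
\begin{proof}
For each $i\ge1$, let $\tau_i$ be $2$ raised to a uniformly random exponent from $\{i^2,\dots,i^2+i\}$. Start the algorithm of Theorem~\ref{scheme} with $\eps=1/10$. Once the area of the input reaches $\tau_i$, restart it on the remaining items with $\eps=1/(i+10)$. The peak is at most the sum of the peaks of the phases.

An input of area $A$ satisfies $A\le\OPT\le2A+1$, where the upper bound comes from Next Fit Decreasing Height \cite{CGJT}. Let $A$ be the final area, assumed large, and let $n$ be the largest integer with $2^{n^2}\le A$. The last threshold $\tau$ that is reached is $\tau_{n-1}$ or $\tau_n$, and
$$\E[\tau]\le2^{n^2-n}+\frac{2A}{n+1}=O(A/n).$$
Condition on the thresholds. The last phase has expected peak at most $(R^*+O(1/n))\OPT+O(n^6)$. The earlier phases have total area at most $\tau+1$, so their expected peaks sum to $O(\tau+n^7)$. Since $n=\Theta(\sqrt{\log\OPT})$, the theorem follows.
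\end{proof}

\subsection{Deterministic algorithms for sizes of bounded precision}

The distribution that our rule gives to an item is determined by the input so far. On a grid it can therefore be derandomized with a pessimistic estimator \cite{Rag}.

\begin{theorem}\label{det}
For every $\eps\in(0,1)$ and every integer $T\ge2$, there is a deterministic algorithm for DSP with sizes that are multiples of $1/T$ such that
$$\ALG\le(R^*+\eps)\OPT+O(\eps^{-1}\log(T/\eps)).$$
The supremum over $T$ of the optimal deterministic asymptotic ratio for such sizes equals $R^*$, both for MPAS and for DSP.
\end{theorem}
\begin{proof}
It suffices to obtain the coefficient $R^*+O(\eps)$ for the values of $\eps$ used above. All sizes in $I'$ are multiples of $1/T'$, where $T'=T/\eps$. Divide $[0,1)$ into $T'$ equal slots, and round every position in our distributions down to a multiple of $1/T'$. A rounded interval covers a slot exactly when the original interval covers all points sufficiently close to the right end of that slot, from the left. So the expected load of each slot is still at most $F=(V+11\eps)\Phi+2$.

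Let $F_q$ be the expected load of slot $q$ under the rounded distributions of the items seen so far. Let $L_q$ be its actual load, and put
$$\Psi=\sum_q\exp\big(\eps L_q-(e^\eps-1)F_q\big).$$
Suppose that the next item has height $h\le1$ and covers slot $q$ with probability $p$. If its position is drawn at random, the factor $e^{\eps L_q}$ is multiplied in expectation by
$$1+p(e^{\eps h}-1)\le\exp\big((e^\eps-1)ph\big),$$
while $F_q$ grows by $ph$. Hence some position in the support does not increase $\Psi$, and the algorithm chooses such a position.

Thus $\Psi\le T'$ at all times. Since $e^\eps-1\le\eps(1+\eps)$, every slot has $L_q\le(1+\eps)F+\eps^{-1}\ln T'$. Lemma~\ref{cont} and Theorem~\ref{scheme} now give the stated bound. The optimal deterministic ratio for a given $T$ therefore lies between $R_T$ and $R^*$, and $\sup_TR_T=R^*$ by Theorem~\ref{scheme}.
\end{proof}

\begin{thebibliography}{99}
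\small
\bibitem{ABEFLN} Y. Azar, J. Boyar, L. Epstein, L. M. Favrholdt, K. S. Larsen, and M. N. Nielsen. Fair versus unrestricted bin packing. \emph{Algorithmica}, 34, 2002.
\bibitem{BS} B. S. Baker and J. S. Schwarz. Shelf algorithms for two-dimensional packing problems. \emph{SIAM J. Comput.}, 12, 1983.
\bibitem{BBDEL} J. Balogh, J. B\'ek\'esi, G. D\'osa, L. Epstein, and A. Levin. A new lower bound for classic online bin packing. arXiv:1807.05554.
\bibitem{BDEJ} J. Balogh, G. D\'osa, L. Epstein, and {\L}. Je\.z. Lower bounds on the performance of online algorithms for relaxed packing problems. arXiv:2201.05999.
\bibitem{BEMRV} S. Bruchhold, F. Eberle, G. Moneftsis, M. Rau, and A. Vesterlund. Online demand strip packing: absolute and asymptotic guarantees. arXiv:2612.02216.
\bibitem{CYZ} L. Chen, D. Ye, and G. Zhang. An asymptotic competitive scheme for online bin packing. \emph{Theor. Comput. Sci.}, 607, 2015.
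\bibitem{CGJT} E. G. Coffman, M. R. Garey, D. S. Johnson, and R. E. Tarjan. Performance bounds for level-oriented two-dimensional packing algorithms. \emph{SIAM J. Comput.}, 9, 1980.
\bibitem{CJS} M. Cygan, {\L}. Je\.z, and J. Sgall. Online knapsack revisited. \emph{Theory Comput. Syst.}, 58, 2016.
\bibitem{EHL} C. Escribe, M. Hu, and R. Levi. Competitive algorithms for the online minimum peak job scheduling. \emph{Oper. Res.}, 2025.
\bibitem{FR} J. Ferrante and C. Rackoff. A decision procedure for the first order theory of real addition with order. \emph{SIAM J. Comput.}, 4, 1975.
\bibitem{GMMW} E. G\"unther, O. Maurer, N. Megow, and A. Wiese. A new approach to online scheduling: approximating the optimal competitive ratio. In \emph{Proc. SODA}, 2013.
\bibitem{HJSW} P. Hesse, K. Jansen, R. van Stee, and C. Wambsganz. Algorithms and lower bounds for online demand strip packing. arXiv:2612.06240.
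\bibitem{HvS} S. Heydrich and R. van Stee. Beating the Harmonic lower bound for online bin packing. arXiv:1511.00876.
\bibitem{LL} C. C. Lee and D. T. Lee. A simple on-line bin-packing algorithm. \emph{J. ACM}, 32, 1985.
\bibitem{Rag} P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. \emph{J. Comput. Syst. Sci.}, 37, 1988.
\bibitem{SS} D. Smedira and D. B. Shmoys. Scheduling appointments online: the power of deferred decision-making. arXiv:2111.13986.
\end{thebibliography}

\end{document}
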